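# Beyond the Rank Grid: Impossibility Theorems for Split, Full and Bayesian Conformal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal p-values define a credal set of distributions for the response. Chau et al. (2026) proved that, in split conformal regression with distinct scores and a range condition, the projection of this set onto conformal ranks does not depend on the input. We strengthen this impossibility theorem in two directions and show where it fails. We first remove the projection and the range condition. For any regular conformal predictor, every monotone, unit-free summary of the credal set is a function of the largest p-value alone. We then extend the common rank core to full conformal prediction, including the lasso, kernel Huber regression and studentised kernel ridge regression. Finally, we settle the case of conformal Bayes, which was left open: its rank core is not constant. A deterministic bound on its ranks shows that monotone, unit-free summaries order inputs in reverse of posterior variance. In linear models, the p-values miss order $\sqrt n$ of the highest ranks, with an explicit constant determined by the leverage of the input.

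## 1 INTRODUCTION

Conformal prediction (CP) tests every candidate response for an input $x$ and records the outcome as a p-value (Vovk et al., 2005). Read as upper probabilities, these p-values determine a set $\mathcal M_x$ of distributions, called the *core* (Cella and Martin, 2022). A numerical summary of the core can then be used to rank inputs by uncertainty.

Chau et al. (2026, Section 3.4) found an obstacle to this programme in regression. Consider split CP with distinct calibration scores $S_{(1)}<\dots<S_{(n)}$, and suppose that the score at each input takes every value in $[S_{(1)},\infty)$. They prove that the p-value function $\pi_x$ satisfies
$$
(\pi_x)_\#\mathcal M_x=\mathcal Q_n,\qquad \mathcal M_x=\{P:(\pi_x)_\#P\in\mathcal Q_n\},\tag{1}
$$
where $\mathcal Q_n$ depends only on $n$. Every functional of this *rank core* is therefore constant across inputs.

Their theorem concerns a projection of the core, and it needs both the range condition and fixed calibration scores. For $\mathcal M_x$ itself, their invariance result covers residual scores, whose cores are affine images of one another. Full CP is outside its scope, and their Appendix C.3 leaves open whether the conclusion holds for the conformal Bayes method of Fong and Holmes (2021). We therefore ask: *Which differences between inputs can a conformal core detect without a unit of measurement for the response?*

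**Contributions.** We answer this question in four steps.

**First**, we prove an impossibility theorem for the unprojected core, for split and full CP and in any response dimension. At regular inputs, the monotone unit-free summaries are exactly the nondecreasing functions of the largest p-value (Theorem 3.2 and Corollary 3.3).

**Second**, we extend (1) to full CP. For residual scores from any non-interpolating fit, it holds almost surely if and only if the widest nontrivial prediction region is not the whole line (Theorem 3.5).

**Third**, we bound the candidate-dependent ranks of conformal Bayes for every dataset and candidate, and identify its rank core in Gaussian regression. A larger posterior variance, by an explicit factor, never yields a larger monotone unit-free summary (Theorem 3.7 and Corollary 3.9).

**Fourth**, we show that (1) fails for conformal Bayes with probability tending to one, and we compute the exact asymptotic size of the failure (Theorem 5.1).

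## 2 PRELIMINARIES

**Notation.** The observations are $(X_i,Y_i)$, $i=1,\dots,n$, with responses in $\mathbb R^d$. The test input $x$ and candidate response $y$ have index $0$. We write $L_n=\{j/(n+1):1\le j\le n+1\}$, and $T_\#$ denotes the pushforward of a measure or a set of measures.

### 2.1 Split and full conformal prediction

A conformal predictor supplies Borel scores $S_0(y),\dots,S_n(y)$. In split CP, $S_0(y)=s(x,y)$ and the other scores are constants. In full CP, all scores may depend on $y$. In both cases the p-value is
$$
p_x(y)=1-\frac{N_x(y)}{n+1},\qquad N_x(y)=\#\{i\ge1:S_i(y)<S_0(y)\}.
$$
The prediction region at level $t$ is $\{p_x>t\}$, and $\rho_x=\max_yp_x(y)$ is the *credibility*.

We normalise as Chau et al. do. Choose a maximiser $y_x^\star$ of $p_x$, called the *anchor*. Let $\pi_x$ equal one at the anchor and $p_x$ elsewhere. If $\rho_x=1$, then $\pi_x=p_x$ and any maximiser may serve as anchor. We also set
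$$
b_x=\max_{y\ne y_x^\star}p_x(y).
$$
This equals $\rho_x$ unless the maximiser is unique.

### 2.2 Cores and uncertainty summaries

A *contour* is a Borel map $\pi:\mathbb R^d\to(0,1]$ with finite range and maximum one. Its core is
$$
\mathcal M(\pi)=\{P: P(A)\le\max_A\pi\ \text{ for all nonempty Borel }A\},
$$
where $P$ ranges over probability measures. We write $\mathcal M_x=\mathcal M(\pi_x)$.

If $\pi(z)=1$, the core contains $\pi(y)\delta_y+(1-\pi(y))\delta_z$ for every $y$. Hence $\max_{P\in\mathcal M(\pi)}P(A)=\max_A\pi$. For every Borel isomorphism $T$, it follows that
$$
\mathcal M(\pi)\subseteq\mathcal M(\pi')\iff\pi\le\pi',\qquad T_\#\mathcal M(\pi)=\mathcal M(\pi\circ T^{-1}).\tag{2}
$$

For a finite set $R\subset(0,1]$ containing one, let $\mathcal Q(R)$ consist of the laws $Q$ on $R$ with $Q(B)\le\max B$ for all nonempty $B\subseteq R$. These sets increase with $R$. The set in (1) is $\mathcal Q_n=\mathcal Q(L_n)$.

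**Definition 2.1 (Monotone and unit-free summaries).** A *summary* is a map $U$ from cores of contours to $[-\infty,\infty]$. It is *monotone* if $\mathcal M\subseteq\mathcal M'$ implies $U(\mathcal M)\le U(\mathcal M')$. It is *unit-free* if at least one of the following holds.

- **(U1)** $U(T_\#\mathcal M)=U(\mathcal M)$ for every map $T(y)=cy+w$ with $c>0$.
- **(U2)** For every homeomorphism $T$ of $\mathbb R^d$, $U(\mathcal M)\le U(\mathcal M')$ implies $U(T_\#\mathcal M)\le U(T_\#\mathcal M')$.

Under (U1), values do not depend on the origin or unit of the response. Under (U2), values may change, but rankings survive any reparametrisation applied to all inputs alike.

## 3 FROM RANK CORES TO RESPONSE CORES AND FULL CP

Proofs are given in Appendices A and B.

### 3.1 Complete invariants

We begin with two elementary facts. Part (a) isolates the argument behind (1); see also Couso et al. (2001).

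**Proposition 3.1 (Rank cores and relabellings).** *Let $\pi,\pi'$ be contours with ranges $R,R'$.*

*(a) We have $\pi_\#\mathcal M(\pi)=\mathcal Q(R)$ and $\mathcal M(\pi)=\{P:\pi_\#P\in\mathcal Q(R)\}$. The two rank cores agree if and only if $R=R'$.*

*(b) Some Borel isomorphism maps $\mathcal M(\pi)$ onto $\mathcal M(\pi')$ if and only if $\{\pi=t\}$ and $\{\pi'=t\}$ have the same cardinality for every $t$.*

Under the hypotheses of Chau et al., every level set below one has the cardinality of the continuum. If the top level sets are also uncountable, all the cores $\mathcal M_x$ are isomorphic. Every relabelling-invariant summary of the unprojected core is then constant.

### 3.2 Impossibility in response space

For monotone summaries, a much weaker invariance suffices, and the intermediate levels play no role. Given a contour $\pi$ and a point $z$ with $\pi(z)=1$, define
$$
a_-=\min\pi,\qquad a_+=\limsup_{\|y\|\to\infty}\pi(y),\qquad b_-=\liminf_{y\to z,\ y\neq z}\pi(y),\qquad b_+=\max_{y\ne z}\pi(y).
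$$

**Theorem 3.2 (Reduction to two numbers).** *For every monotone unit-free summary $U$, there is a nondecreasing function $\Phi$ on $\{(a,b):0<a\le b\le1\}$ such that every contour satisfies*
$$
\Phi(a_-,b_-)\le U(\mathcal M(\pi))\le\Phi(a_+,b_+).\tag{3}
$$
*Conversely, $\Phi(a_+,b_+)$ is a monotone summary satisfying (U1) and (U2) for every nondecreasing $\Phi$. The number $b_+$ is the total variation diameter of the core.*

In particular, $b_x$ is the diameter of $\mathcal M_x$, the measure that Chau et al. call TV-MMI. Call an input *regular* if $p_x$ is constant near the anchor and equals $1/(n+1)$ outside a bounded set.

**Corollary 3.3 (Impossibility for summaries of the core).** *For any split or full conformal predictor, any monotone unit-free $U$ and any regular input,*
$$
U(\mathcal M_x)=\Phi\big(1/(n+1),\rho_x\big).
$$
*If $U$ distinguishes two regular inputs, then the core at one of them contains no atomless distribution.*

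For example, take split CP with a continuous score that tends to infinity with $\|y\|$, and anchor at a minimiser of the score. An input is regular whenever $\min_ys(x,y)$ is not itself a calibration score. Tied calibration scores are allowed, and no range condition is needed. The summary then depends on $x$ only through $\min_ys(x,y)$, and it is constant wherever this minimum is below $S_{(1)}$.

This covers conformalised quantile regression (Romano et al., 2019), whose cores are generally not affine images of one another. That example also shows that neither requirement can be dropped. The length of a prediction region is monotone, and the ratio of the lengths at two levels satisfies (U1). Both vary with the fitted quantile gap even when $\rho_x=1$.

### 3.3 Full CP: a common rank core

From now on $d=1$. By Proposition 3.1, identity (1) holds whenever $p_x$ attains every rank. In full CP this is no longer a condition on the range of one score. All the scores move with the candidate, and a rank can be skipped when two of them cross $S_0$ together.

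Fix the $n+1$ inputs. For responses $\mathbf y=(y_0,\dots,y_n)$, let $\hat{\mathbf y}(\mathbf y)$ be the fitted values and $r(\mathbf y)=\mathbf y-\hat{\mathbf y}(\mathbf y)$ the residuals. We use the scores
$$
S_k(y)=|r_k(y,Y_1,\dots,Y_n)|/w_k,
$$
where the weights $w_k>0$ depend only on the inputs.

**Assumption 3.4 (Non-interpolation).** The map $r$ is continuous. There is $C<\infty$ such that
$$
\|\mathbf y-\mathbf y'\|\le C\,\|r_J(\mathbf y)-r_J(\mathbf y')\|
$$
whenever $J$ contains at most three indices and $\mathbf y,\mathbf y'$ agree outside $J$.

Thus the fit cannot fully absorb a change in three responses. It need not be linear or differentiable.

**Theorem 3.5 (Common core for full CP).** *Under Assumption 3.4, for Lebesgue-almost every $(Y_1,\dots,Y_n)$, the function $p_x$ takes each value in $L_n\cap[\min p_x,1]$ on a set with nonempty interior. Hence (1) holds if and only if the prediction region at level $1/(n+1)$ is not $\mathbb R$.*

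*The assumption holds, and that region is bounded, for each of the following.*

*(a) Least squares with any finite convex penalty for which minimisers exist, with $w_k=1$, provided every leverage of the augmented design is below $1/3$.*

*(b) Kernel regression with a positive squared-norm penalty and a convex loss whose derivative is bounded and Lipschitz, with $w_k=1$.*

*(c) Kernel ridge regression with studentised residuals.*

*In these cases, for almost every response vector, (1) holds and $x$ is regular with $\rho_x=1$.*

Here the leverages are the diagonal entries of the orthogonal projection onto the column space of the design. Case (a) includes the lasso and the elastic net, and case (b) includes the Huber loss. Cases (b) and (c) allow any kernel and any inputs.

The exceptional null set depends on the inputs. If the responses have a joint density, the conclusion holds almost surely throughout any fixed countable test set. On that set, three classes of summaries are constant: all functionals of the rank core, all relabelling-invariant summaries, and all monotone unit-free summaries.

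### 3.4 Conformal Bayes: a reversed ordering

Conformal Bayes scores each observation by its posterior predictive density after the candidate $(x,y)$ has been added to the data. Write the likelihood as $c\exp\{-\ell_\theta(x,y)/2\}$, with a constant $c$ and $\ell_\theta\ge0$. Every positive bounded likelihood has this form.

Let $\Pi$ be the posterior from the $n$ observations, and put $\ell_i=\ell_\theta(X_i,Y_i)$ and $\ell_0=\ell_\theta(x,y)$. By the add-one-in identity of Fong and Holmes (2021), the method is equivalent to using
$$
S_k(y)=-2\log\frac{\mathbb E_\Pi\, e^{-(\ell_k+\ell_0)/2}}{\mathbb E_\Pi\, e^{-\ell_0/2}},\qquad k=0,\dots,n.\tag{4}
$$
Define
$$
G_i=\mathbb E_\Pi\ell_i,\qquad G_x(y)=\mathbb E_\Pi\ell_0,\qquad H(u)=\#\{i\ge1:G_i<u\}.
$$
The counting function $H$ depends on neither $x$ nor $y$.

**Assumption 3.6 (Posterior concentration at level $h$).** Let $0<h<1/5$. The function $G_x$ is continuous, positive, and tends to infinity as $|y|\to\infty$. For all $y$, $i\ge1$, $\alpha\in[0,1]$ and $\beta\in[0,2]$, the probability measure $\nu\propto e^{-(\alpha\ell_i+\beta\ell_0)/2}\,\Pi$ satisfies
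$$
\operatorname{Var}_\nu(\ell_k)\le4h\,\mathbb E_\nu\ell_k<\infty,\qquad k\in\{0,i\}.
$$

Let $m(x)$ be a minimiser of $G_x$, and let $v(x)>0$ be the minimum.

**Theorem 3.7 (Ranks of conformal Bayes).** *Under Assumption 3.6, every $y\in\mathbb R$ satisfies*
$$
H\big((1-5h)\,G_x(y)\big)\le N_x(y)\le H\big((1+5h)\,G_x(y)\big).\tag{5}
$$

The bound uses no sampling assumption. Its error is multiplicative, which matters because the highest ranks are decided by scores that are themselves of order $h$.

**Proposition 3.8 (Gaussian regression).** *Let the likelihood be $\mathcal N(\theta^\top\varphi(x),\sigma^2)$, with known $\sigma$ and $\theta\in\mathbb R^D$. Let the prior be proper, with density proportional to $\exp\{-\lambda\|\theta\|^2/(2\sigma^2)-V(\theta)\}$, where $\lambda\ge0$ and $V$ is finite and convex. Write $\varphi_0\neq0,\varphi_1,\dots,\varphi_n$ for the feature vectors. Suppose that $A=\lambda I+\sum_{i\ge1}\varphi_i\varphi_i^\top$ is invertible and*
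$$
\max_{0\le k\le n}\varphi_k^\top A^{-1}\varphi_k\le h<1/5.
$$
*Then Assumption 3.6 holds for all responses, and $m(x)$ and $\sigma^2v(x)$ are the posterior mean and variance of $\theta^\top\varphi(x)$. If $V=0$ or $\lambda=0$, then for almost every response vector,*
$$
(\pi_x)_\#\mathcal M_x=\mathcal Q\big(\{t\in L_n:t\le b_x\}\cup\{1\}\big).\tag{6}
$$

The case $V=0$ covers all centred Gaussian process priors, since only finitely many inputs are involved. The case $\lambda=0$ covers nonconjugate priors such as the Laplace prior. By (6), the rank cores form a chain indexed by $b_x$. The next result determines the direction of this chain.

**Corollary 3.9 (Reversed ordering).** *Suppose Assumption 3.6 holds at $x$ and $x'$, and put $\gamma=(1+5h)/(1-5h)$. Use $m(x)$ as the anchor whenever it maximises $p_x$, and any maximiser otherwise. If $v(x')\ge\gamma^2v(x)$, then $b_{x'}\le b_x$, and*
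$$
U(\mathcal M_{x'})\le U(\mathcal M_x)
$$
*for every monotone unit-free summary $U$.*

A diffuse posterior lowers the peak of the predictive density, and with it the credibility. Normalisation then forces mass onto the anchor. A monotone unit-free summary registers this forced mass, while Theorem 3.2 prevents it from registering the widths of the regions.

## 4 RELATED WORK

**Conformal credal sets.** Cella and Martin (2022) interpret the conformal p-value as a possibility contour and discuss when it attains one. The closest work is Chau et al. (2026), from which we take the setting, the normalisation and the rank core. Their affine transport of residual cores is the starting point for Theorem 3.2, which replaces exact transport by two inclusions. Cabezas et al. (2026) take a different route, building a credal envelope and then conformalising it.

**Axioms for credal uncertainty.** Monotonicity and invariance are standard requirements on uncertainty measures; see Sale et al. (2023). Gonzalez-Garcia et al. (2026) develop distance-based measures. Corollary 3.3 shows that, at regular inputs, our two requirements single out the total variation diameter up to a nondecreasing transformation.

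**Structure of full CP.** Residual paths are the basis of exact algorithms for ridge regression (Vovk et al., 2005) and the lasso (Lei, 2019). The slope comparison in Theorem 3.5(c) is the one behind the kernel predictive distributions of Vovk et al. (2018). Ndiaye (2022) brackets full conformal p-values using algorithmic stability, and Razafindrakoto et al. (2026) develop approximations for kernel methods. Theorem 3.7 follows this bracketing idea, and its proof uses thermodynamic integration (Gelman and Meng, 1998). Burnaev and Vovk (2014) compare conformal and Bayesian ridge intervals at a fixed error level, whereas the effect below occurs at levels tending to one.

## 5 WHAT DOES THE CONFORMAL BAYES CORE MEASURE?

Corollary 3.9 gives a weak inequality, so it does not yet exclude a common core. We now compute the variation across inputs, allowing the Bayesian model to be misspecified.

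**Setting.** Let $(X_i,Y_i)$ be i.i.d., with $X\in\mathbb R^D$ bounded, $\Sigma=\mathbb EXX^\top$ invertible and $\mathbb EY^2<\infty$. Put $\theta^*=\Sigma^{-1}\mathbb E[XY]$ and $\varepsilon=Y-X^\top\theta^*$. Assume that $\varepsilon$ has a conditional density $q(\cdot\mid X)$ that is uniformly bounded and almost surely continuous at zero.

We run conformal Bayes with likelihood $\mathcal N(\theta^\top x,\sigma^2)$, fixed $\sigma$, and any fixed positive log-concave prior density. Define
$$
\tau(x)=x^\top\Sigma^{-1}x,\qquad \Lambda(s)=2\sigma\,\mathbb E\Big[q(0\mid X)\sqrt{(s-\tau(X))_+}\Big].
$$

**Theorem 5.1 (Missing ranks).** *For each fixed $x\ne0$, both $\sqrt n\,(1-\rho_x)$ and $\sqrt n\,(1-b_x)$ converge in probability to $\Lambda(\tau(x))$.*

*Suppose also that $q(0\mid X)>0$ almost surely and that $\operatorname{ess\,inf}\tau(X)<\tau(x)<\tau(x')$. Then, with probability tending to one,*
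$$
(\pi_{x'})_\#\mathcal M_{x'}\subsetneq(\pi_x)_\#\mathcal M_x\subsetneq\mathcal Q_n.
$$

**An example.** Consider correctly specified straight-line regression with $X=(1,W)$ and $W$ uniform on $[-1,1]$. At $x=(1,t)$ with $|t|\le1$, we have $\tau(x)=1+3t^2$, and the limit is
$$
\sqrt{6/\pi}\;\mathbb E\sqrt{(t^2-W^2)_+}=\frac{\sqrt{6\pi}}4\,t^2.
$$

**Interpretation.** The posterior variance at $x$ is asymptotic to $\sigma^2\tau(x)/n$. The rank core therefore separates inputs by posterior variance, and gives the smaller core to the input with the larger variance. This answers the constancy question of Chau et al. in the negative.

## 6 SUMMARY AND DISCUSSION

The impossibility of ranking regression inputs extends well beyond the rank grid and beyond sample splitting. At regular inputs, a monotone unit-free summary depends only on credibility, and standard full conformal methods have credibility one. Conformal Bayes has a varying core, but its summaries decrease as posterior variance increases. A monotone summary that detects more than credibility must use a scale on the response.

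These conclusions have limits. The missing ranks are a property of the raw p-values, whereas the reversed ordering refers to the one-point normalisation. If the whole set of maximisers is raised to one and has nonempty interior, Theorem 3.2 gives constancy instead. Theorem 5.1 assumes a known noise scale and a log-concave prior. We have not determined the limit for hierarchical models with unknown scale.

## A PROOFS AND DERIVATIONS

### A.1 Rank cores and relabellings

**Proof of Proposition 3.1.** *Projection.* If $P\in\mathcal M(\pi)$ and $\emptyset\ne B\subseteq R$, then $P(\pi\in B)\le\max B$. Conversely, if $\pi_\#P\in\mathcal Q(R)$, then every nonempty Borel set satisfies
$$
P(A)\le P(\pi\in\pi(A))\le\max_A\pi.
$$
Any law on $R$ is the pushforward of a law that uses one point from each level set. This proves both identities. The set $\mathcal Q(R)$ determines $R$, because it contains $t\delta_t+(1-t)\delta_1$ for each $t\in R$.

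*Relabelling.* By (2), $T$ maps $\mathcal M(\pi)$ onto $\mathcal M(\pi')$ exactly when it maps each level set of $\pi$ onto the corresponding level set of $\pi'$. Equal cardinalities are therefore necessary. Conversely, standard Borel spaces of equal cardinality are Borel isomorphic (Kechris, 1995, Theorem 15.6). We obtain $T$ by joining the isomorphisms of the finitely many level sets. ∎

### A.2 Reduction to two numbers

**Proof of Theorem 3.2.** Let $\kappa^{a,b}_{z,r}$ be the contour equal to one at $z$, to $b$ on the rest of the closed ball $B(z,r)$, and to $a$ elsewhere.

*The centre and radius do not matter.* We claim that $U(\mathcal M(\kappa^{a,b}_{z,r}))$ is independent of $z$ and $r>0$. Under (U1), this follows from (2).

Under (U2), first take disjoint balls $B(z,r)$ and $B(z',r')$ with $r\le r'$. Choose a radial homeomorphism $g$ about $z'$ that maps $B(z',r')$ onto $B(z',r)$ and is the identity outside a slightly larger ball missing $B(z,r)$. Then
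$$
T(y)=g^{-1}\big(z+z'-g(y)\big)
$$
is a homeomorphism that exchanges the two balls and their centres. It therefore exchanges the two cores. One of the two values of $U$ is at most the other, and (U2) gives the opposite inequality, so the values are equal. Any two balls are both disjoint from a third, which proves the claim.

*The two inclusions.* Call the common value $\Phi(a,b)$. It is nondecreasing by (2) and monotonicity. Since $\pi$ has finite range, $\pi\ge b_-$ on a small ball around $z$, and $\pi\le a_+$ outside a large ball. For suitable radii we therefore have
$$
\kappa^{a_-,b_-}_{z,r}\le\pi\le\kappa^{a_+,b_+}_{z,r'}.
$$
Monotonicity gives (3).

*The diameter and the converse.* For a nonempty proper event $A$, the largest value of $P(A)-Q(A)$ over the core is $\max_A\pi+\max_{A^c}\pi-1$. One of $A,A^c$ omits $z$, so this is at most $b_+$. Equality holds for $A=\{z\}$. Thus $b_+$ is the diameter and does not depend on the choice of $z$.

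Both $a_+$ and $b_+$ are nondecreasing in $\pi$. Both are invariant under homeomorphisms, which are bijective and preserve compact sets. This proves the converse. ∎

**Proof of Corollary 3.3.** At a regular input, $a_-=a_+=1/(n+1)$ and $b_-=b_+=\rho_x$, so (3) is an equality. If $U$ distinguishes two such inputs, one has $\rho_x<1$. Every member of its core gives the anchor mass at least $1-\rho_x>0$. ∎

### A.3 Skipped ranks and double ties

A *double tie* is a candidate $y$ with $S_0(y)=S_i(y)=S_j(y)$ for distinct $i,j\ge1$.

**Lemma A.1.** *If the scores are continuous and there is no double tie, then $N_x$ takes every integer value in $(\min N_x,\max N_x]$ on a nonempty open set.*

**Proof.** For such an integer $k$, the set $O=\{N_x\ge k\}$ is open, nonempty and different from $\mathbb R$. It has a boundary point $\bar y\notin O$. At most one score equals $S_0$ at $\bar y$, and all strict comparisons persist nearby. Thus $N_x\le N_x(\bar y)+1\le k$ on an open neighbourhood of $\bar y$. This neighbourhood meets $O$, and $N_x=k$ on the intersection. ∎

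**Lemma A.2.** *For nonconstant real-analytic functions $\psi_0,\psi_1,\psi_2$ on $\mathbb R$, the set*
$$
\Gamma=\{z\in\mathbb R^3:\psi_0(z_0)=\psi_1(z_1)=\psi_2(z_2)\}
$$
*is a countable union of points and smooth arcs.*

**Proof.** Each function has countably many critical points and countable level sets. Hence only countably many points of $\Gamma$ have a critical coordinate. At every other point, all three derivatives are nonzero, and the implicit function theorem makes $\Gamma$ locally a smooth arc. ∎

**Lemma A.3.** *Suppose Assumption 3.4 holds and $S_k=\psi_k(r_k)$ for fixed nonconstant real-analytic functions $\psi_k$. Then almost every response vector has no double tie.*

**Proof.** Fix $J=\{0,i,j\}$. The response vectors with a double tie for this pair form the projection of a closed subset of $\mathbb R^{n+1}$. This projection is $\sigma$-compact and hence measurable.

Now fix the coordinates outside $J$. The map $\mathbf y_J\mapsto r_J$ is injective and has a Lipschitz inverse on its image. By Lemma A.2, the preimage of $\Gamma$ has two-dimensional Hausdorff measure zero. Its projection onto the $(y_i,y_j)$-plane is therefore Lebesgue-null. Fubini's theorem and a union over pairs finish the proof. ∎

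### A.4 The common core for full CP

**Proof of Theorem 3.5.** *The top rank.* Assumption 3.4 with $J=\{0\}$ shows that $y\mapsto r_0$ is continuous and injective, and that $|r_0|\to\infty$ as $|y|\to\infty$. It is therefore onto $\mathbb R$ and has a zero $y^\circ$.

Next take $J=\{0,i\}$. For fixed remaining coordinates, at most one pair $(y_0,y_i)$ gives $r_0=r_i=0$. By the Fubini argument of Lemma A.3, almost every response vector has $r_i\ne0$ at $y^\circ$ for all $i\ge1$. Hence $N_x=0$ near $y^\circ$.

*The other ranks.* Squaring the scores does not change ranks or ties. Lemma A.3 applies with $\psi_k(z)=z^2/w_k^2$, and Lemma A.1 supplies all remaining values up to $\max N_x$. Proposition 3.1(a) now gives the criterion for (1).

It remains to verify, in each example, Assumption 3.4 and the fact that $S_0>\max_{i\ge1}S_i$ for large $|y|$. Regularity then follows with anchor $y^\circ$. Below, $\Delta$ denotes the difference between two fits.

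*Penalised least squares.* Let $\hat\theta$ minimise $\frac12\|\mathbf y-\mathbf X\theta\|^2+V(\theta)$, and let $\eta<1/3$ be the largest leverage. We have $\mathbf X^\top r\in\partial V(\hat\theta)$, so monotonicity of the subdifferential gives
$$
\|\Delta\hat{\mathbf y}\|^2\le\langle\Delta\mathbf y,\Delta\hat{\mathbf y}\rangle.
$$
In particular, the fitted values are unique and continuous.

Every vector $u$ in the column space satisfies $u_k^2\le\eta\|u\|^2$. If $\Delta\mathbf y$ is supported on $J$, then
$$
\|\Delta\hat{\mathbf y}_J\|^2\le|J|\eta\,\|\Delta\hat{\mathbf y}\|^2\le|J|\eta\,\|\Delta\mathbf y\|\,\|\Delta\hat{\mathbf y}_J\|.
$$
Thus $\|\Delta\hat{\mathbf y}_J\|\le|J|\eta\|\Delta\mathbf y\|$, and the assumption holds with $C=(1-3\eta)^{-1}$.

Now move only the candidate, from $0$ to $y$, and take $J=\{0,i\}$. We obtain $|\Delta\hat y_0|+|\Delta\hat y_i|\le2\sqrt2\,\eta|y|$. Consequently,
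$$
|r_0|-|r_i|\ge(1-2\sqrt2\,\eta)|y|-O(1)\longrightarrow\infty.
$$

*Kernel regression.* Let the fit minimise $\sum_k\mathcal L(y_k-f(x_k))+\frac\lambda2\|f\|^2$ over a reproducing kernel Hilbert space. Suppose $\mathcal L$ is convex and $\mathcal L'$ is $L$-Lipschitz. Let $K$ be the Gram matrix divided by $\lambda$. Stationarity gives $\hat{\mathbf y}=K\mathcal L'(r)$, with $\mathcal L'$ applied coordinatewise.

Put $u=\Delta\mathcal L'(r)$. Then $\Delta\mathbf y=\Delta r+Ku$, while $|u_k|\le L|\Delta r_k|$ and $u_k\Delta r_k\ge u_k^2/L$. Therefore
$$
\|u\|^2/L+u^\top Ku\le u^\top\Delta\mathbf y.
$$
This gives $\|u\|\le L\|\Delta\mathbf y\|$, and hence continuity. If $\Delta\mathbf y$ is supported on $J$, it also gives
$$
\|Ku\|^2\le\|K\|\,u^\top Ku\le L\|K\|\,\|\Delta r_J\|\,\|\Delta\mathbf y\|.
$$
By the arithmetic–geometric mean inequality,
$$
\|\Delta\mathbf y\|\le\|\Delta r_J\|+\|Ku\|\le\big(1+\tfrac12L\|K\|\big)\|\Delta r_J\|+\tfrac12\|\Delta\mathbf y\|.
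$$
The assumption thus holds in both (b) and (c), with $C=2+L\|K\|$.

In (b), $\mathcal L'$ is bounded, so the fitted values are bounded in $y$. Then $S_0\to\infty$ while the other scores stay bounded.

In (c), $r=\Omega\mathbf y$ with $\Omega=(I+K)^{-1}$, and studentisation means $w_k=\sqrt{\Omega_{kk}}$. As $|y|\to\infty$, we have $S_k/|y|\to|\Omega_{k0}|/\sqrt{\Omega_{kk}}$. Positive definiteness gives $|\Omega_{i0}|/\sqrt{\Omega_{ii}}<\sqrt{\Omega_{00}}$ for $i\ge1$, as required. ∎

## B CONFORMAL BAYES: RANK BOUNDS AND LIMITING BEHAVIOUR

### B.1 The deterministic rank bound

**Proof of Theorem 3.7.** Fix $y$ and $i\ge1$, and write $G=G_x(y)$.

*Interpolation.* Define
$$
F(\alpha,\beta)=-2\log\mathbb E_\Pi\, e^{-(\alpha\ell_i+\beta\ell_0)/2},\qquad g_k(\alpha,\beta)=\mathbb E_\nu\ell_k,
$$
with $\nu$ as in Assumption 3.6. The losses are nonnegative and square-integrable under $\Pi$, so we may differentiate twice under the integral. Then $\partial_\alpha F=g_i$ and $\partial_\beta F=g_0$, and (4) becomes
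$$
S_i=\int_0^1g_i(\alpha,1)\,d\alpha,\qquad S_0=\int_1^2g_0(0,\beta)\,d\beta.
$$

*Differential inequalities.* The assumption and the Cauchy–Schwarz inequality give
$$
\partial_\alpha g_i=-\tfrac12\operatorname{Var}_\nu\ell_i\in[-2hg_i,0],\qquad \partial_\beta g_0=-\tfrac12\operatorname{Var}_\nu\ell_0\in[-2hg_0,0],
$$
$$
|\partial_\beta g_i|=\tfrac12|\operatorname{Cov}_\nu(\ell_i,\ell_0)|\le2h\sqrt{g_ig_0}.
$$
Put $\widetilde G=g_i(0,1)$. The first two bounds imply
$$
e^{-2h\alpha}\widetilde G\le g_i(\alpha,1)\le\widetilde G,\qquad e^{-2h\beta}G\le g_0(0,\beta)\le G.
$$
Integrating and applying Jensen's inequality to the exponentials, we get
$$
e^{-h}\widetilde G\le S_i\le\widetilde G,\qquad e^{-3h}G\le S_0\le G.\tag{7}
$$
If $G_i>0$, then $g_i>0$ throughout, and the third bound gives $|\partial_\beta\sqrt{g_i(0,\beta)}|\le h\sqrt G$. If $G_i=0$, then $g_i$ vanishes identically. In both cases,
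$$
\Big|\sqrt{\widetilde G}-\sqrt{G_i}\Big|\le h\sqrt G.\tag{8}
$$

*Comparison of scores.* If $G_i<(1-5h)G$, then $\sqrt{G_i}<(1-5h/2)\sqrt G$. By (7) and (8),
$$
\sqrt{S_i}<(1-3h/2)\sqrt G\le e^{-3h/2}\sqrt G\le\sqrt{S_0}.
$$
Conversely, if $S_i<S_0$, then
$$
\sqrt{G_i}<(e^{h/2}+h)\sqrt G\le(1+2h)\sqrt G\le\sqrt{(1+5h)G},
$$
where we used $h<1/5$. Counting indices proves (5). ∎

### B.2 Gaussian regression

**Proof of Proposition 3.8.** *Concentration.* We use the following inequality. If $\nu$ has density proportional to $\exp\{-\theta^\top B\theta/2-W(\theta)\}$, with $B$ positive definite and $W$ finite and convex, then every polynomial $g$ satisfies
$$
\operatorname{Var}_\nu g\le\mathbb E_\nu\big[\nabla g^\top B^{-1}\nabla g\big].
$$
For smooth $W$ this follows from Brascamp and Lieb (1976, Theorem 4.1), and the general case follows by mollifying $W$.

Every measure in Assumption 3.6 has this form with $B=A/\sigma^2$. Applying the inequality to $\ell_k=(y_k-\theta^\top\varphi_k)^2/\sigma^2$ gives
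$$
\operatorname{Var}_\nu\ell_k\le4\,\varphi_k^\top A^{-1}\varphi_k\;\mathbb E_\nu\ell_k\le4h\,\mathbb E_\nu\ell_k.
$$
Moreover,
$$
\sigma^2G_x(y)=\big(y-\mathbb E_\Pi\theta^\top\varphi_0\big)^2+\operatorname{Var}_\Pi(\theta^\top\varphi_0).
$$
The variance is positive because $\varphi_0\ne0$. This proves the first assertion.

*Reduction to double ties.* By (5), $N_x=n$ for large $|y|$. If there is no double tie, Lemma A.1 shows that every grid value below $\rho_x$ is attained on an open set. The range of $p_x$ away from the anchor is then $\{t\in L_n:t\le b_x\}$, and Proposition 3.1 gives (6). It remains to exclude double ties almost everywhere.

*The case $V=0$.* Here $\lambda>0$. The augmented predictive law at input $k$ is $\mathcal N(\hat y_k,\sigma^2\omega_k)$, where $\hat{\mathbf y}$ is the ridge fit and $\omega_k$ depends only on the inputs. Hence
$$
S_k=\frac{r_k^2}{\sigma^2\omega_k}+\log\omega_k.
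$$
Ridge regression satisfies Assumption 3.4 by Appendix A.4, so Lemma A.3 applies.

*The case $\lambda=0$.* Fix distinct $i,j\ge1$, and let
$$
E=\{\mathbf y\in\mathbb R^{n+1}:S_0=S_i=S_j\}.
$$
Each $e^{-S_k/2}$ is a ratio of positive Gaussian convolutions of the prior, so the scores are real-analytic in $\mathbf y$. A real-analytic set is a countable union of analytic submanifolds (Bierstone and Milman, 1988, Section 2). It suffices to show that all these manifolds have dimension below $n$. The projection of $E$ onto $(y_1,\dots,y_n)$ is then null.

The augmented posterior depends on $\mathbf y$ only through $T\mathbf y=\sum_ky_k\varphi_k\in\mathbb R^D$. On a fixed fibre of $T$, we therefore have $S_k=\psi_k(y_k)$, where $\psi_k$ is real-analytic and tends to infinity at infinity.

We have $A-\varphi_i\varphi_i^\top-\varphi_j\varphi_j^\top\succeq(1-2h)A$, so the features with indices outside $\{0,i,j\}$ span $\mathbb R^D$. Thus $(y_0,y_i,y_j)$ ranges freely over each fibre. The intersection of $E$ with a fibre is then affinely isomorphic to $\Gamma\times\mathbb R^{n-2-D}$, with $\Gamma$ as in Lemma A.2. Its Hausdorff dimension is at most $n-1-D$.

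Suppose $E$ contained a manifold of dimension at least $n$. Apply the constant rank theorem near a point where the restriction of $T$ has maximal rank. Some fibre would meet $E$ in a manifold of dimension at least $n-D$, a contradiction. ∎

### B.3 The reversed ordering

**Proof of Corollary 3.9.** *Location of the anchor.* We claim that $G_x(y_x^\star)<\gamma v(x)$. This is clear if $y_x^\star=m(x)$. Otherwise $N_x(y_x^\star)<N_x(m(x))$, and (5) gives
$$
H\big((1-5h)G_x(y_x^\star)\big)<H\big((1+5h)v(x)\big).
$$
The claim follows because $H$ is nondecreasing.

*Comparison of inputs.* By continuity, $G_x(y)<\gamma v(x)$ for all $y$ near the anchor. For such $y$,
$$
N_x(y)\le H\big((1+5h)\gamma v(x)\big)\le H\big((1-5h)v(x')\big)\le\min N_{x'}.
$$
Hence $b_x\ge b_-(\pi_x)\ge b_+(\pi_{x'})=b_{x'}$. Also, (5) gives $a_-(\pi_x)=a_+(\pi_{x'})=1/(n+1)$. Apply the upper bound in (3) at $x'$ and the lower bound at $x$. ∎

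### B.4 The number of missing ranks

**Proof of Theorem 5.1.** Put $A=\sum_iX_iX_i^\top$, so that $A/n\to\Sigma$ almost surely. Proposition 3.8 eventually applies with $\lambda=0$ and $h=O(1/n)$.

*Posterior moments.* The least-squares estimator $\hat\theta$ converges almost surely to $\theta^*$. The sequence $\sqrt n(\hat\theta-\theta^*)$ is tight by the central limit theorem.

Let $\varpi$ be the prior density, and write $\theta=\hat\theta+\sigma A^{-1/2}\xi$. The posterior density of $\xi$ is proportional to
$$
e^{-\|\xi\|^2/2}\,\varpi(\hat\theta+\sigma A^{-1/2}\xi).
$$
A positive log-concave density is bounded and continuous. By dominated convergence, the posterior mean and covariance of $\xi$ tend almost surely to $0$ and $I$. Thus $u_n=\sqrt n(\mathbb E_\Pi\theta-\theta^*)$ is tight, and $n\operatorname{Cov}_\Pi(\theta)/\sigma^2\to\Sigma^{-1}$.

Define
$$
Z_i(u)=\big\{(\sqrt n\,\varepsilon_i-u^\top X_i)^2/\sigma^2+\tau(X_i)\big\}^{1/2}.
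$$
Since the inputs are bounded, we obtain almost surely
$$
nv(x)\to\tau(x),\qquad\max_{i\le n}\big|\sqrt{nG_i}-Z_i(u_n)\big|\to0.\tag{9}
$$

*Counts at a fixed shift.* For fixed $u$ and $t>0$, the count $M_n(u,t)=\#\{i:Z_i(u)<t\}$ is binomial. Given $X_i$, its defining event places $\varepsilon_i$ in an interval with centre $u^\top X_i/\sqrt n$ and length
$$
2\sigma\sqrt{(t^2-\tau(X_i))_+/n}.
$$
The density $q$ is bounded and continuous at zero, so dominated convergence gives $\sqrt n\,\mathbb P(Z_1(u)<t)\to\Lambda(t^2)$. The variance of $M_n(u,t)/\sqrt n$ is at most $\mathbb P(Z_1(u)<t)$, which tends to zero. Hence $M_n(u,t)/\sqrt n\to\Lambda(t^2)$ in probability.

*The random shift.* Fix $\delta\in(0,\min\{t,1\})$. Choose a ball that contains $u_n$ with probability at least $1-\delta$ for all large $n$. The functions $Z_i$ have a common Lipschitz constant that does not depend on $n$. We can therefore choose a fixed finite net $\mathcal U$ of the ball such that moving to the nearest net point changes every $Z_i$ by at most $\delta/2$.

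By (9), with probability at least $1-\delta-o(1)$,
$$
\min_{u\in\mathcal U}M_n(u,t-\delta)\le H(t^2/n)\le\max_{u\in\mathcal U}M_n(u,t+\delta).
$$
The function $\Lambda$ is continuous. Letting $\delta\downarrow0$ yields
$$
H(s/n)/\sqrt n\to\Lambda(s)\quad\text{in probability, for every }s>0.\tag{10}
$$

*The highest ranks.* We have $(n+1)(1-\rho_x)=\min_yN_x(y)$ and $(n+1)(1-b_x)=\min_{y\ne y_x^\star}N_x(y)$. There are candidates other than the anchor with $G_x(y)$ arbitrarily close to $v(x)$. Thus (5) gives
$$
H\big((1-5h)v(x)\big)\le(n+1)(1-\rho_x)\le(n+1)(1-b_x)\le H\big((1+6h)v(x)\big).
$$
After multiplication by $n$, both arguments of $H$ tend to $\tau(x)>0$. Equation (10), monotonicity of $H$ and continuity of $\Lambda$ prove the two limits.

*Strict inclusion.* If $q(0\mid X)>0$ almost surely, then $\Lambda$ is positive and strictly increasing above $\operatorname{ess\,inf}\tau(X)$. Hence $b_{x'}<b_x<n/(n+1)$ with probability tending to one. Given the inputs, the responses have a joint density. So (6) holds almost surely at both $x$ and $x'$ whenever Proposition 3.8 applies. The three ranges are then strictly nested, and by Proposition 3.1(a) so are the three rank cores. ∎
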